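# The Sample Complexity of Credible Label Sets: A Quadratic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-based learning yields sets of labels that provably cover the true one if the similarity profile of the application is known. When the profile has to be learned, a coverage guarantee survives, but precision may be lost. We determine this loss for arbitrary similarity measures and distributions. To match the predictions derived from $k$ stored cases and their true monotone profiles, up to error probability $\varepsilon$ and excess size $\delta$, it suffices to observe $3k^2/(\varepsilon\delta)$ examples. No method saves more than a factor $k^{o(1)}$, and for small $\delta$ none saves more than a constant. The exponent 2 is a sharp threshold. For every $\eta>0$ there are applications in a Euclidean space of fixed dimension in which $k$ cases and the profile determine every label, while no learner with $k^{2-\eta}$ examples does noticeably better than blind guessing.

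## 1 Introduction

Instance-based learning (IBL) rests on the assumption that similar instances carry similar labels. Hüllermeier [8] turned this rule of thumb into a method of inference. The *similarity profile* of an application records how similar two labels must be, given the similarity of their instances. Each stored case then confines the label of a query to a neighborhood of its own label. The intersection of these neighborhoods is called a *credible label set*. No metric structure is needed, so the method applies to labels such as rankings or solutions of design problems.

The profile is usually unknown. In [8] it is replaced by a step function fitted to $n$ examples, and the error probability is shown to be at most $2m/(n+1)$ for $m$ steps. The approach is developed further in [9, 10], and Anthony and Ratsaby [3] give margin-based error bounds. These bounds concern the *confidence* of a prediction. Confidence alone is easily achieved, namely by predicting all labels. As to *precision*, [8] points out that it conflicts with confidence and reports a qualitative approximation result under continuity assumptions. This leaves a basic question open: how many examples are needed to predict with high confidence, and almost as precisely as if the profile were known?

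To our knowledge, the general theory of set-valued prediction does not answer this question. Conformal prediction [16] guarantees coverage. Guarantees on size are known relative to classes of bounded complexity, such as finite VC dimension [6, 14], or under regularity of the conditional density [12]. Without any restriction they are impossible [6]. In our setting there is no density, and the sets defined by a single monotone profile already have infinite VC dimension.

We show that *not knowing the profile squares the number of cases required*. Both halves of this statement come from one combinatorial object, a dense bipartite graph composed of few matchings of a special kind. Such graphs account for all the imprecision of a simple learner, and each of them gives an application that is hard for every learner. They are close relatives of the graphs of Ruzsa and Szemerédi [13].

Sections 2 and 3 give the setting and the main results. Section 4 presents the learning method, and Section 5 proves the lower bounds. Section 6 treats Euclidean spaces of fixed dimension.

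## 2 Preliminaries

Let $\mathcal X$ and $\mathcal L$ be spaces of instances and labels, with reflexive and symmetric similarity measures $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$ taking values in $[0,1]$. All maps are assumed measurable. An *application* consists of a distribution $\mu$ on $\mathcal X$ and a labeling $x\mapsto\lambda_x$. The *memory* consists of $k$ cases $\langle x_i,\lambda_i\rangle$ with $\lambda_i=\lambda_{x_i}$. We write
$$u_i(x)=\sigma_{\mathcal X}(x_i,x),\qquad v_i(\lambda)=\sigma_{\mathcal L}(\lambda_i,\lambda).$$

The *local profiles* and the *global profile* are
$$\zeta_i(\alpha)=\inf\{v_i(\lambda_x)\mid u_i(x)\ge\alpha\},\qquad
\zeta(\alpha)=\inf\{\sigma_{\mathcal L}(\lambda_x,\lambda_{x'})\mid\sigma_{\mathcal X}(x,x')\ge\alpha\},$$
where $\inf\emptyset=1$. The credible set of an instance $x$ is
$$C(x)=\{\lambda\in\mathcal L\mid v_i(\lambda)\ge\zeta_i(u_i(x))\text{ for }1\le i\le k\}.$$
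Using $\zeta$ in place of each $\zeta_i$ gives a set $C^{glob}(x)$. Clearly $\lambda_x\in C(x)\subseteq C^{glob}(x)$.

These profiles are non-decreasing, as the IBL assumption suggests. In [8] they are defined with "$=\alpha$" instead of "$\ge\alpha$". That definition gives smaller credible sets, so our lower bounds apply to it as well. For an upper bound, monotonicity cannot be dropped. Take $\mathcal X=\mathcal L=[0,1]$ with similarity $1-|s-t|$, and store $\langle0,0\rangle$ and $\langle1,1\rangle$. The two non-monotone local profiles then determine every label, however erratic the labeling is.

## 3 Confidence and Precision

The size of a label set is measured by a probability measure $\nu$ on $\mathcal L$, for example normalized cardinality. The spaces, the similarity measures, $\nu$ and the memory together form a *frame*.

A learner knows the frame and may be randomized. It receives $n$ independent examples $\langle x,\lambda_x\rangle$ with $x\sim\mu$, and returns sets $C^{est}(x)$ of arbitrary shape. For an independent query $x_0\sim\mu$, its *error* and *excess* are
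$$\mathrm{err}=\Pr\big(\lambda_{x_0}\notin C^{est}(x_0)\big),\qquad
\mathrm{exc}=\mathsf E\,\nu\big(C^{est}(x_0)\setminus C(x_0)\big).$$
The excess measures the labels which the learner retains although the true profiles rule them out.

Let $n(k,\varepsilon,\delta)$ be the least $n$ such that every frame with $k$ stored cases admits a learner with $\mathrm{err}\le\varepsilon$ and $\mathrm{exc}\le\delta$ in all applications.

**Theorem 1** *Let $0<\varepsilon,\delta\le1/100$.*

*(a) For all $k$, $\;n(k,\varepsilon,\delta)\le 3k^2/(\varepsilon\delta)$.*

*(b) For every $\eta>0$ and all $k\ge k_0(\eta)$, $\;n(k,\varepsilon,\delta)\ge k^{2-\eta}/(\varepsilon\delta)$.*

*(c) There are absolute constants $c$ and $k_0$ such that $n(k,\varepsilon,\delta)\ge k^2/(40000\,\varepsilon\delta)$ whenever $k\ge k_0$ and $\delta\le\exp(-c\sqrt{\ln k\,\ln\ln k})$.*

*(d) For fixed $\delta$, $\;\varepsilon\cdot n(k,\varepsilon,\delta)=o(k^2)$, uniformly in $\varepsilon$.*

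*The lower bounds remain valid if the excess is measured against $C^{glob}$.*

Thus the sample complexity is $\Theta(k^2/(\varepsilon\delta))$ once $\delta$ is below a threshold of order $k^{-o(1)}$. By (d), some condition of this kind is necessary. For fixed $\delta$ one saves an unbounded factor, though less than any power of $k$.

One might suspect that the lower bounds depend on the way excess is measured, on a peculiar memory, or on unbounded dimension. The next theorem shows that the exponent depends on none of these.

**Theorem 2** *For every $\eta\in(0,1)$ there are a dimension $d$ and infinitely many $k$ for which the following holds. For every learner there is an application with finite $\mathcal X,\mathcal L\subset\mathbb R^d$, similarity measures $\exp(-\|s-t\|)$, and $\nu$ uniform on at least $k^{1-\eta}$ labels, such that:*

*(i) With probability $1-o(1)$, a memory of $k$ random examples gives $C^{glob}(x)=\{\lambda_x\}$ for all $x\in\mathcal X$.*

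*(ii) Given $\mathcal X,\mathcal L,\mu,\nu$ and at most $k^{2-\eta}$ random examples, the memory included, the learner achieves only*
$$\Pr\big(\lambda_{x_0}\in C^{est}(x_0)\big)\le\mathsf E\,\nu\big(C^{est}(x_0)\big)+o(1).$$

*The $o(1)$ terms refer to $k\to\infty$ and do not depend on the learner.*

In words, a learner that wants confidence $0.9$ must list about 90% of the labels, just as if it had seen no data. With $k^{2+\eta}$ examples, on the other hand, Theorem 1(a) makes both the error and the size tend to zero in the same applications.

## 4 Learning Credible Sets

### 4.1 The method

Fix $m\ge1$. Set aside $m$ of the $n$ examples as *reference instances* $a_1,\dots,a_m$, and draw *reference labels* $b_1,\dots,b_m$ independently from $\nu$. The remaining examples form a sample $\mathcal D$, with empirical profiles
$$h_i(\alpha)=\min\{v_i(\lambda_x)\mid\langle x,\lambda_x\rangle\in\mathcal D,\ u_i(x)\ge\alpha\},\qquad\min\emptyset=1.$$
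Note that $h_i\ge\zeta_i$. The set $C^{est}(x)$ contains a label $\lambda$ unless, for some $i\le k$ and $j\le m$,
$$u_i(x)\ge u_i(a_j)\quad\text{and}\quad v_i(\lambda)<h_i(u_i(a_j)),\tag{1}$$
or
$$v_i(\lambda)\le v_i(b_j)<h_i(u_i(x)).\tag{2}$$

Rule (1) is a monotone version of the step functions of [8], with a partition drawn from the data. Rule (2) is its mirror image, which partitions the similarity degrees of labels. The prediction is still an intersection of $k$ label neighborhoods, and their radii are found by sorting.

### 4.2 Exposed graphs

Consider a bipartite graph with rows $A$, columns $B$ and edges $E\subseteq A\times B$. Its *density* is $|E|/(|A||B|)$. A pair of functions $u:A\to\mathbb R$ and $v:B\to\mathbb R$ *exposes* an edge $(a,b)$ if no other edge lies in the quadrant
$$\{(a',b')\mid u(a')\ge u(a),\ v(b')\le v(b)\}.$$
A family of pairs exposes the graph if every edge is exposed by one of them. The graph is *$k$-exposed* if $k$ pairs suffice.

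Recall that a matching is *induced* if its vertices span no further edge.

**Observation 3** *(i) The edges exposed by one pair form a matching. Hence a $k$-exposed $N\times N$ graph has density at most $k/N$.*

*(ii) A graph whose edges are covered by $k$ induced matchings is $k$-exposed.*

*(iii) A disjoint union of $k$-exposed graphs is $k$-exposed.*

*Proof.* (i) If two edges share a vertex, one lies in the quadrant of the other.

(ii) Give both ends of the $j$th edge of a matching the value $j$. Give its unmatched rows a smaller value than all these, and its unmatched columns a larger one.

(iii) Add $jH$ to all values on the $j$th graph, with $H$ large. □

The matchings in (i) are known in graph theory as *uniquely restricted* matchings [4].

### 4.3 Properties of the method

**Theorem 4** *In every frame and application, the method satisfies*
$$\mathrm{err}\le 2km/(n-m+1).$$
*Its excess is at most the largest density of a graph on $m+1$ instances and $m+1$ labels, repetitions allowed, that is exposed by $(u_1,v_1),\dots,(u_k,v_k)$.*

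*Proof.* The error bound is a leave-one-out bound of the type given in [8]. Condition on the reference instances and labels, fix $i$ and $j$, and consider the $n-m+1$ exchangeable cases formed by $\mathcal D$ and the query.

If (1) rejects $\lambda_{x_0}$, the query is the unique minimizer of $v_i$ among those cases with $u_i\ge u_i(a_j)$. If (2) rejects it, the query is the unique maximizer of $u_i$ among those with $v_i\le v_i(b_j)$. Each event has probability at most $1/(n-m+1)$, and there are $2km$ events.

For the excess, put $a_0=x_0$, draw a further label $b_0\sim\nu$, and let
$$Z_i=\{(x,\lambda)\mid v_i(\lambda)<\zeta_i(u_i(x))\}.$$
Define a graph on $\{0,\dots,m\}\times\{0,\dots,m\}$. The pair $(s,t)$ is an edge if $(a_s,b_t)\in\bigcup_iZ_i$ and neither of the following holds:

- **(R)** For some $i$ and some $s'\ne s$, we have $u_i(a_{s'})\le u_i(a_s)$ and $(a_{s'},b_t)\in Z_i$.
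- **(C)** For some $i$ and some $t'\ne t$, we have $v_i(b_{t'})\ge v_i(b_t)$ and $(a_s,b_{t'})\in Z_i$.

Since $h_i\ge\zeta_i$, condition (R) for $(0,0)$ implies that (1) rejects $b_0$ at $a_0$. Likewise, (C) implies that (2) does. Hence $b_0\in C^{est}(a_0)\setminus C(a_0)$ forces $(0,0)$ to be an edge. The graph does not depend on $\mathcal D$, and its distribution is invariant under permutations of rows and of columns. So the excess is at most its expected density.

It remains to show that the graph is exposed. Let $(s,t)$ be an edge with $(a_s,b_t)\in Z_i$. Let $(s^*,t^*)\ne(s,t)$ satisfy $u_i(a_{s^*})\ge u_i(a_s)$ and $v_i(b_{t^*})\le v_i(b_t)$. Then $(a_s,b_{t^*})\in Z_i$. If $s^*\ne s$, the pair $(s^*,t^*)$ satisfies (R) with witness $s$. If $s^*=s$, it satisfies (C) with witness $t$. In either case it is not an edge. □

In particular, $\lfloor 3km/\varepsilon\rfloor$ examples give $\mathrm{err}\le\varepsilon$. With $m=\lceil k/\delta\rceil-1$, Observation 3(i) gives $\mathrm{exc}\le\delta$. This proves Theorem 1(a).

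For part (d) we adapt the argument of Ruzsa and Szemerédi [13].

**Lemma 5** *For every $\eta>0$ and $N\ge N_0(\eta)$, a $k$-exposed $N\times N$ graph has density at most $\eta(1+k/N)$.*

*Proof.* Let $\tau=\eta/4$. By the regularity lemma [15], the rows and the columns can each be divided into at most $T=T(\tau)$ parts such that all but $\tau N^2$ vertex pairs lie in $\tau$-regular pairs of parts. In a $\tau$-regular pair of density greater than $\tau$, any two subsets of relative size at least $\tau$ span an edge. At most $2\tau N^2$ edges lie outside such dense regular pairs.

Let $(a,b)$ lie in a dense regular pair $(P,P')$ and be exposed by $(u,v)$. The sets
$$\{a'\in P\setminus\{a\}\mid u(a')\ge u(a)\},\qquad\{b'\in P'\setminus\{b\}\mid v(b')\le v(b)\}$$
span no edge, so one of them has relative size below $\tau$. The first set is that small for at most $\tau|P|+1$ rows $a\in P$, and similarly for the second. Since $(u,v)$ exposes a matching, it accounts for at most $2(\tau N+T)$ such edges.

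Altogether $|E|\le2\tau N^2+2k(\tau N+T)$, which gives the claim for $N\ge T/\tau$. □

Now fix $\delta$ and any $\gamma>0$. Take $m=\lceil\gamma k\rceil$ and $\eta=\delta/(1+1/\gamma)$. For large $k$, Theorem 4 and Lemma 5 give $n(k,\varepsilon,\delta)\le3k\lceil\gamma k\rceil/\varepsilon$. This proves Theorem 1(d).

## 5 Limits of Learning

### 5.1 Landmarks

We first show that a single global profile can enforce many unrelated constraints. For finite Euclidean spaces with similarity $\exp(-\|s-t\|)$, knowing $\zeta$ amounts to knowing the modulus of continuity
$$\omega(s)=\max\{\|\lambda_x-\lambda_{x'}\|\ :\ \|x-x'\|\le s\}.$$
Indeed, $\lambda\in C^{glob}(x)$ if and only if $\|\lambda-\lambda_i\|\le\omega(\|x-x_i\|)$ for every stored case.

Let $\mathcal X_0$ and $\mathcal L_0$ be finite sets of unit vectors in $\mathbb R^q$, which we identify with $\mathbb R^q\times\{0\}$. Given vectors $\theta_i,\vartheta_i\in\mathbb R^q$ of norm at most 1, we add the *landmarks*
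$$x_i=(\theta_i,\,6i-3),\qquad\lambda_i=(\vartheta_i,\,6i-3),\qquad i=1,2,\dots$$
The instances in $\mathcal X_0$ are called *ordinary*. They may be labeled from $\mathcal L_0$ in any way.

**Lemma 6** *Let $x\in\mathcal X_0$ and $\lambda\in\mathcal L_0$, and let landmark $i$ be stored. Suppose that no $x'\in\mathcal X_0$ satisfies both $\theta_i\cdot x'\ge\theta_i\cdot x$ and $\vartheta_i\cdot\lambda_{x'}\le\vartheta_i\cdot\lambda$. Then $\lambda\notin C^{glob}(x)$.*

*Proof.* For a pair of cases, let $g$ be the absolute difference of their last coordinates. It is a multiple of 3, and both the instance distance and the label distance lie in $[g,g+2]$. A pair with instance distance at most $\|x-x_i\|$ therefore has $g\le6i-3$.

If $g<6i-3$, its label distance is at most $6i-4<\|\lambda-\lambda_i\|$.

If $g=6i-3$, the pair consists of landmark $i$ and an ordinary instance $x'$, because $g$ is even for two landmarks. As $x$ and $x'$ are unit vectors, $\|x'-x_i\|\le\|x-x_i\|$ means $\theta_i\cdot x'\ge\theta_i\cdot x$. By hypothesis $\vartheta_i\cdot\lambda_{x'}>\vartheta_i\cdot\lambda$, that is, $\|\lambda_{x'}-\lambda_i\|<\|\lambda-\lambda_i\|$.

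Hence $\omega(\|x-x_i\|)<\|\lambda-\lambda_i\|$. □

### 5.2 From graphs to applications

**Theorem 7** *Let $\varepsilon\le1/50$. If a $k$-exposed graph has $e$ edges and density $\rho\ge48\delta$, then*
$$n(k,\varepsilon,\delta)\ge\frac{\rho\,e}{9600\,\varepsilon\delta},$$
*even if the excess is measured against $C^{glob}$.*

*Proof.* Take $\lfloor\rho/(48\delta)\rfloor$ disjoint copies of the graph and delete isolated rows. This gives a $k$-exposed graph $(A,B,E)$ of density at least $48\delta$, with $|E|\ge\rho e/(96\delta)$. We show that more than $|E|/(100\varepsilon)$ examples are needed.

*The frame.* Put $T=\lfloor1/(50\varepsilon)\rfloor$ and $\bar d=|E|/|A|\ge1$. Each row $a$ is represented by
$$T_a=T\,(\deg a+\lceil\bar d\,\rceil)$$
instances, called its *clones*. The total number $J$ of clones satisfies $2T|E|\le J\le3T|E|$. The ordinary labels are the columns and one default label $*$. Let $\mu$ be uniform on the clones and $\nu$ uniform on $B$.

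Represent clones and labels by distinct standard basis vectors. For the $i$th exposing pair $(u,v)$, let $\theta_i$ have coordinate $u(a)$ at every clone of $a$. Let $\vartheta_i$ have coordinate $v(b)$ at $b$, and a coordinate larger than all these at $*$. Scale the vectors to norm at most 1 and store the $k$ landmarks.

*The labeling.* Label the clones independently. A clone of $a$ receives each neighbor of $a$ with probability $1/(2T_a)$, and receives $*$ otherwise.

Call an edge $(a,b)$ *vacant* if no clone of $a$ has label $b$. This has probability at least $1/2$. The same bound holds conditionally on any sample in which the edge has not appeared. By Lemma 6, a vacant edge $(a,b)$ satisfies $b\notin C^{glob}(x)$ for all clones $x$ of $a$.

*The estimate.* Suppose that $n\le J/2$, and fix a clone $x$ of $a$. Let $U$ be the set of neighbors $b$ of $a$ such that no sampled clone of $a$ has label $b$. Condition on a sample that does not contain $x$, and on the learner's randomness. The error at $x$ is then at least $|U\setminus C^{est}(x)|/(2T_a)$. The expected excess at $x$ is at least $|U\cap C^{est}(x)|/(2|B|)$.

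The sample misses $x$ with probability at least $1/2$, independently of the labeling. Moreover, $U$ contains every $b$ for which $(a,b)$ is vacant. Write $\mathrm{err}_x$ and $\mathrm{exc}_x$ for the error and excess at $x$, averaged over labelings and samples. We obtain
$$2T_a\,\mathrm{err}_x+2|B|\,\mathrm{exc}_x\ \ge\ \tfrac14\deg a .$$
Divide by $T_a$, sum over all clones, and use $J/T_a\le3|A|$. This gives
$$6T|E|\cdot\mathrm{err}+6|A||B|\cdot\mathrm{exc}\ \ge\ \tfrac14|E|$$
on average over the labelings.

If $\mathrm{err}\le\varepsilon$ and $\mathrm{exc}\le\delta$ held for every labeling, the left side would be at most $(6/50+6/48)|E|<|E|/4$. Hence a successful learner needs $n>J/2\ge T|E|\ge|E|/(100\varepsilon)$. □

Theorems 4 and 7 tie the statistical problem to an extremal one. Let $N(k,\delta)$ be the largest $N$ for which a $k$-exposed $N\times N$ graph of density at least $\delta$ exists.

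**Corollary 8** *For $0<\varepsilon,\delta\le1/100$,*
$$\frac{\delta\,N(k,48\delta)^2}{5\varepsilon}\ \le\ n(k,\varepsilon,\delta)\ \le\ \frac{3k\,N(k,\delta)}{\varepsilon}.\qquad\square$$

### 5.3 Examples

**Nearly complete graphs.** Alon, Moitra and Sudakov [2, Theorem 2.6] prove the following. For every $\gamma>0$ there is an integer $q$ such that, for all large even $p$, some graph on $N=q^p$ vertices misses only $o(N^2)$ edges and is a union of at most $N^{1+\gamma}$ induced matchings.

Take its vertices both as rows and as columns. The matchings remain induced. For all large $k$, Observation 3(ii) thus gives a $k$-exposed graph with $\rho\ge1/2$ and $N\ge q^{-2}k^{1/(1+\gamma)}$. Theorem 7, with $\gamma$ small, proves Theorem 1(b).

**Matchings of linear size.** To lose only a constant factor, we need matchings that cover a constant fraction of the vertices. We use Behrend's spheres [5], as in [13]. Let
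$$p=\big\lceil\sqrt{\ln k/\ln\ln k}\,\big\rceil+2,\qquad q=\big\lceil(pk)^{1/(p-2)}\big\rceil .$$
The squared norm takes at most $pq^2$ values on $\{0,\dots,q-1\}^p$, and $q^p/(pq^2)\ge k$. So this set contains a subset $S$ of $k$ vectors of equal norm.

Let $A=B=\{1,\dots,2pq\}^p$ and $N=|A|$. Join $a$ to $b$ if $b-a\in S$. Each $s\in S$ contributes at least $(1-1/(2p))^pN\ge N/2$ edges, so $e\ge kN/2$.

The function $s'\mapsto s\cdot s'$ has its unique maximum over $S$ at $s$. Choose $w$ close to $s$ such that $s'\mapsto w\cdot s'$ has the same property and $a\mapsto w\cdot a$ is injective on $A$. Put $u(a)=-w\cdot a$ and $v(b)=-w\cdot b$.

If an edge $(a',a'+s')$ lies in the quadrant of $(a,a+s)$, then
$$w\cdot a'\le w\cdot a\qquad\text{and}\qquad w\cdot(a'+s')\ge w\cdot(a+s).$$
This forces $s'=s$ and then $a'=a$. Hence the graph is $k$-exposed.

We have $\rho e=e^2/N^2\ge k^2/4$ and
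$$1/\rho\le2N/k\le2p\,(4p)^p(pk)^{2/(p-2)}=\exp\big(O(\sqrt{\ln k\,\ln\ln k})\big).$$
Theorem 7 now proves Theorem 1(c).

## 6 Euclidean Similarity Measures

Call a space *$d$-dimensional* if it is a subset of $\mathbb R^d$ and its similarity measure is a non-increasing function of Euclidean distance. We first show that every fixed dimension lowers the exponent. We then prove Theorem 2, by which the exponent tends to 2 as the dimension grows.

### 6.1 Savings in fixed dimension

**Theorem 9** *The method of Section 4, with suitable $m$, achieves $\mathrm{err}\le\varepsilon$ and $\mathrm{exc}\le\delta$*

*(i) with at most $6k/(\varepsilon\delta)$ examples if $\mathcal L$ is one-dimensional;*

*(ii) with $O_{d,\delta}(k^{2-c_d}/\varepsilon)$ examples, where $c_d>0$, if $\mathcal X$ or $\mathcal L$ is $d$-dimensional.*

*Proof.* Consider an $N\times N$ graph as in Theorem 4, with $N=m+1$.

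(i) If $(u_i,v_i)$ exposes $(a,b)$, then $b$ is strictly farther from $\lambda_i$ than every other neighbor of $a$. So $b$ is the unique largest or the unique smallest neighbor. The density is therefore at most $2/N$, and we take $N=\lceil2/\delta\rceil$.

(ii) By symmetry, assume that the columns lie in $\mathbb R^d$. Matoušek's partition theorem [11] states that, for $2\le s<M$, any $M$ points in $\mathbb R^{d+1}$ can be divided into classes of size in $[s,2s)$ such that each halfspace splits $O_d((M/s)^{d/(d+1)})$ classes. Lifting to the paraboloid gives the same for balls in $\mathbb R^d$. Repeated points can be separated by a perturbation that preserves all subsets cut off by balls.

Take $s=\lceil M/r'\rceil$, with $r'=r'(d)$ so large that the split classes always contain at most $M/16$ points. Put $r=16r'$. If $r$ divides $M$, list the points class by class and cut the list into $r$ equal pieces. At most $r/16$ pieces meet more than one class, and at most $r/16$ lie within split classes. So a ball splits at most $r/8$ pieces.

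Let $N=r^\ell$ and apply this division recursively. The columns become the leaves of an $r$-ary tree of depth $\ell$.

Fix $i$. Call a column $b$ *low* in an ancestor $P$ if fewer than $r/8$ children of $P$ are contained in $\{v_i\le v_i(b)\}$. This set is the complement of a ball. Considering the low column with the largest $v_i$, we see that at most $r/4$ children of $P$ contain low columns. By Hoeffding's inequality along a random path from the root, at most $Ne^{-\ell/8}$ columns are low in $\ell/2$ or more ancestors. Each pair exposes a matching, so at most $kNe^{-\ell/8}$ edges have such a column for their exposing pair.

Let $(a,b)$ be any other edge. At least $\ell/2$ ancestors of $b$ have at least $r/8-1\ge r/16$ children containing no neighbor of $a$. For fixed $a$, a random path passes $\ell/2$ such nodes and ends in a neighbor of $a$ with probability at most $(15/16)^{\ell/2}\le e^{-\ell/32}$.

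The density is therefore at most $(1+k/N)N^{-c}$, with $c=1/(32\ln r)$. This is at most $\delta$ for a power $N$ of $r$ with $N=O_{d,\delta}(k^{1/(1+c)})$. The claim follows with $c_d=c/(1+c)$. □

### 6.2 Nearly complete graphs in fixed dimension

The graphs of [2], which build on an idea of Fox and Loh, use the parallelogram law and the concentration of distances in high dimension. We carry out this argument in the ring of integers of a number field. The many embeddings of the field supply the concentration, while a single embedding places the result in fixed dimension. This use of number fields is borrowed from the disproof of the unit distance conjecture, as presented in [1].

We need one consequence of the Golod–Shafarevich theorem [7]; see also [1, Proposition 2.3]. There is a constant $\Delta$ such that totally real number fields of arbitrarily large degree $D$ exist with discriminant at most $\Delta^D$.

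**Lemma 10** *For every $\gamma\in(0,1)$ there are $q\in\mathbb N$ and $c>0$ such that, for infinitely many $N$, there are a set $A$ of $N$ unit vectors in $\mathbb R^q$ and a graph on $A\times A$ with the following properties:*

*(i) Every vertex has at most $N^{1-c}$ non-neighbors.*

*(ii) The graph is exposed by at most $N^{1+\gamma}$ pairs $u(a)=\theta\cdot a$, $v(b)=-\theta\cdot b$ with $\|\theta\|=1$.*

*Proof.* Put $p=\lceil5/\gamma\rceil$. Since $p\gamma>4$, we can fix an integer $R>2\sqrt\Delta$ with
$$\big(R/(2\sqrt\Delta)\big)^{p\gamma}\ge200\cdot5^pp^2R^4.\tag{3}$$

Let $\mathcal O$ be the ring of integers of a field as above, with $D$ large. Its $D$ real embeddings turn $\Lambda=\mathcal O^p$ into a lattice in $\mathbb R^{pD}$ of covolume at most $\Delta^{pD/2}$. For $x\in\Lambda$, let $Q(x)=x_1^2+\dots+x_p^2\in\mathcal O$, so that $\|x\|^2$ is the trace of $Q(x)$.

A nonzero algebraic integer has norm at least 1 in absolute value. By the inequality of arithmetic and geometric means,
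$$\|x\|^2\ge D\qquad\text{for all }x\in\Lambda\setminus\{0\}.\tag{4}$$
By volume comparison, a ball of radius $t$ thus contains at most $(1+2t/\sqrt D)^{pD}$ lattice points.

*The vertices.* Among all closed balls, choose one that maximizes the number of its lattice points times $e^{-t^2/R^2}$, where $t$ is the radius. The maximum exists by the preceding bound, periodicity and compactness. Let $o$ be the center of this ball, $t$ its radius and $M$ the number of its lattice points. By maximality,
$$\text{every ball of squared radius }t^2-s\text{ contains at most }e^{-s/R^2}M\text{ lattice points.}\tag{5}$$

By averaging, some cube of side $R$ contains at least $(R/\sqrt\Delta)^{pD}$ lattice points. It lies in a ball of squared radius $pDR^2/4$. Hence
$$Me^{-t^2/R^2}\ge\big(R/(2\sqrt\Delta)\big)^{pD}>1.\tag{6}$$
It follows that $t^2/R^2\le\ln M\le2pt\sqrt D$, and therefore
$$t\le2pR^2\sqrt D,\qquad\ln M\le4p^2R^2D.\tag{7}$$

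Let $A$ consist of the lattice points $x$ with $t^2-D/8<\|x-o\|^2\le t^2$, and put $N=|A|$. By (5), $N\ge M/2$ for large $D$.

*The edges.* Join $x,y\in A$ if
$$2t^2-D/2<\|x-y\|^2<2t^2+D/4.\tag{8}$$
This holds whenever $|(x-o)\cdot(y-o)|<D/8$. For fixed $x$, the remaining $y$ lie in two caps of the ball, cut off by hyperplanes at distance at least $D/(8t)$ from $o$. Each cap lies in a ball of squared radius $t^2-D^2/(64t^2)$. By (5) and (7), $x$ has at most
$$4N\exp\big(-D/(256p^2R^6)\big)$$
non-neighbors. Since $\ln N\le4p^2R^2D$, this proves (i) for large $D$, with $c$ depending only on $p$ and $R$.

*The number of types.* The *type* of an edge $(x,y)$ is the pair $(z,w)=(x+y,\,Q(x-y))$. All sums $z$ lie in a ball of radius $2t$, which is covered by $5^{pD}$ balls of radius $t$. By (5), there are at most $5^{pD}M$ of them.

The conjugates of $w$ are nonnegative, and their sum is at most $4t^2\le16p^2R^4D$. Their integer parts determine $w$, because a nonzero algebraic integer has a conjugate of absolute value at least 1. So the number of values of $w$ is at most
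$$\binom{16p^2R^4D+D}{D}\le(50p^2R^4)^D.$$
By (3) and (6), there are at most $2N(50\cdot5^pp^2R^4)^D\le N^{1+\gamma}$ types.

*Exposure.* Both ends of an edge $(x,y)$ of type $(z,w)$ lie on the sphere
$$\Sigma=\{\xi\mid Q(2\xi-z)=w\}.$$
Let $(x',y')$ be any edge with both ends on $\Sigma$. The parallelogram law for $2x'-z$ and $2y'-z$ gives
$$Q(x'+y'-z)=w-Q(x'-y').$$
Taking traces and using (8), we find
$$\|x'+y'-z\|^2=\|x-y\|^2-\|x'-y'\|^2<D.$$
By (4), $x'+y'=z$.

Now regard $A$ as a subset of $\mathbb R^p$ through one real embedding. The embedding is injective, so it preserves membership in $\Sigma$ in both directions. Let $g$ be a linear function on $\mathbb R^p$ that is injective on $A$, and put
$$f(\xi)=g(\xi)-H\,\big(Q(2\xi-z)-w\big)^2.$$
Choose $H$ so large that all values of $f$ on $A\cap\Sigma$ exceed all its values on $A\setminus\Sigma$.

Suppose that an edge $(x',y')$ satisfies $f(x')\ge f(x)$ and $f(y')\ge f(y)$. Then both its ends lie on $\Sigma$, so $x'+y'=x+y$. Moreover $g(x')\ge g(x)$ and $g(y')\ge g(y)$. By linearity both are equalities, and $(x',y')=(x,y)$. Hence the pair $(f,-f)$ exposes all edges of type $(z,w)$.

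Finally, map each point of $A$ to the vector of its monomials of degree at most 4. Scale these vectors into the unit ball by a common factor, and append one coordinate to make them unit vectors. Each $f$ becomes a positive multiple of a linear function with a unit coefficient vector. This proves (ii) with $q=\binom{p+4}{4}+1$. □

### 6.3 Proof of Theorem 2

Apply Lemma 10 with $\gamma=\eta/5$. We may assume $c\le\gamma$. Put
$$r=\lceil5/c\rceil,\qquad J=\lfloor N^{2-\gamma}\rfloor,\qquad k=\lceil N^{1+2\gamma}\rceil .$$
Then $k^{2-\eta}=o(J)$, and $N\ge k^{1-\eta}$ for large $N$.

*A random application.* Draw $J$ tuples $a=(a_1,\dots,a_r)$ independently and uniformly from $A^r$. Label each tuple independently by a uniformly chosen common neighbor of its coordinates. There are at least $(1-rN^{-c})N\ge N/2$ such neighbors. The tuples are distinct with probability at least $1-J^2/N^r=1-o(1)$. We condition on this event, which changes all probabilities by only $o(1)$.

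Scaled by $r^{-1/2}$, the tuples form a set $\mathcal X_0$ of unit vectors in $\mathbb R^{qr}$. Let $\mathcal L_0$ be $A$, padded with zeros, and let $\nu$ be uniform on $\mathcal L_0$.

For each vector $\theta$ from Lemma 10 and each $j\le r$, add a landmark. Its instance vector has $\theta$ in block $j$ and zeros elsewhere, and its label vector is $-\theta$. There are at most $rN^{1+\gamma}$ landmarks, and the dimension $d=qr+1$ depends only on $\eta$. Let $\mu$ spread mass $1/\ln N$ uniformly over the landmarks and the remaining mass uniformly over $\mathcal X_0$.

*The profile determines all labels.* For a tuple $a$ and a label $b\in A$, call coordinate $j$ *blocked* if $(a_j,b)$ is not an edge, or if another tuple $a'$ has $a'_j=a_j$ and label $b$.

By Chernoff's bound, with probability $1-o(1)$ no label is used more than $4N^{1-c}$ times. In the independent draw, condition on all labeled tuples other than $a$, and suppose that they use $b$ at most that often. The coordinates of $a$ are then blocked independently, each with probability at most $5N^{-c}$. All $r$ are blocked with probability at most $5^rN^{-5}$. There are at most $N^3$ pairs $(a,b)$. So, with probability $1-o(1)$, every pair has an unblocked coordinate. Call such an application *good*.

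A memory of $k$ random examples contains every landmark and some ordinary case with probability $1-o(1)$, because $k/(rN^{1+\gamma}\ln N)$ grows polynomially in $N$. Consider such a memory in a good application.

Let $b\in\mathcal L_0$ differ from $\lambda_a$, and let $j$ be unblocked. Then $(a_j,b)$ is an edge, exposed by some $\theta$. For every tuple $a'$, the pair $(a'_j,\lambda_{a'})$ is a different edge, so it lies outside the quadrant of $(a_j,b)$. By Lemma 6, the landmark for $(\theta,j)$ excludes $b$ from $C^{glob}(a)$.

The stored ordinary case excludes all landmark labels from $C^{glob}(a)$, since $\omega(2)\le2$. At a stored landmark the prediction is exact, since $\omega(0)=0$. This proves (i) for every good application.

*The learner can only guess.* The query is a landmark or belongs to the sample with probability at most $1/\ln N+k^{2-\eta}/J=o(1)$. Otherwise, given everything the learner has seen, the label of the query is uniform on at least $(1-rN^{-c})N$ elements of $\mathcal L_0$. The quantity
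$$\Pr\big(\lambda_{x_0}\in C^{est}(x_0)\big)-\mathsf E\,\nu\big(C^{est}(x_0)\big)$$
therefore has mean at most $o(1)$ over the random application. It lies in $[-1,1]$, and the application is good with probability $1-o(1)$. Hence it is at most $o(1)$ for some good application, which proves (ii). □

## 7 Summary

We have determined how confidence and precision trade off when similarity profiles are learned. With $k$ stored cases and $n$ examples, the best achievable product of error and excess is $k^{2-o(1)}/n$ in the range $\varepsilon,\delta\le1/100$. It is of exact order $k^2/n$ when the excess is small. A simple method attains the upper bound for arbitrary similarity measures, using only the order of the similarity degrees.

The exponent of $k$ reflects the geometry of the application. A linear number of examples suffices for real-valued labels, and a power saving over $k^2$ is possible in every fixed dimension. This saving vanishes as the dimension grows. Below the threshold, the true profile can make the difference between exact prediction and blind guessing.

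The lower bounds are worst-case statements, built on finite sets of labels, and particular applications may be much easier. Two quantities remain undetermined: the exact exponent in a given dimension $d\ge2$, and the subpolynomial factor saved for fixed $\delta$. By Corollary 8, the latter is an extremal problem of Ruzsa–Szemerédi type.
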